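\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\VDC}{\mathrm{VDC}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aco}{aco}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}

\title{Testing and Learning the Convex Order up to a Dilation}
\author{Claude}
\date{Autonomous unpublished manuscript}

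\begin{document}
\maketitle

\begin{abstract}
Checking from samples that one distribution on $\R^d$ dominates another in the convex order is subject to the curse of dimension. Neural surrogates can be estimated from few samples, but may miss large violations of the order. We determine what can be certified when the dominating distribution is allowed to be dilated by a factor $\lambda>1$. For symmetric distributions on a ball, every such dilation replaces the rate $n^{-2/d}$ by $1/n$. Up to a logarithm and an arbitrarily small change of $\lambda$, the minimax constant over all norms is the largest size of a matrix of rank at most $d$ with unit diagonal and off-diagonal entries bounded by $1/\lambda$. In particular, $O(d/\eps)$ samples decide the convex order to accuracy $\eps$ up to a dilation $3\sqrt d$, and for large constant $\lambda$ the sample complexity is $\exp(\tilde\Theta(d/\lambda^2))/\eps$. The test solves one convex program of polynomial size. For distributions that are only centered, the minimax rate under any fixed dilation is $n^{-\min\{1,4/d\}}$ up to logarithms. The upper bounds follow from a leave-one-out inequality that tolerates adversarial deletions from the sample. They also give guarantees for learning under dominance constraints.
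\end{abstract}

\section{Introduction}

A probability measure $\nu$ on $\R^d$ dominates $\mu$ in the \emph{convex} or \emph{Choquet order}, written $\mu\preceq\nu$, when every convex function has at least as large an integral under $\nu$ as under $\mu$. This order compares risks and decides whether two marginals admit a martingale coupling \citep{strassen}. \citet{DSM} brought it into high-dimensional learning, where dominance over a baseline is used to keep a generative model from losing coverage. They measure violations of the order by the \emph{Variational Dominance Criterion} (VDC), and they look for a way to enforce it that is efficient in both samples and computation.

Their results leave a dilemma. The VDC characterizes the order, and between empirical measures it is the value of a convex program. However, their estimation rate is $n^{-2/d}$ in high dimension, and they show that the empirical measure converges no faster, up to logarithms, even for the uniform distribution on a cube. Their surrogate, based on input convex maxout networks, has parametric rates. Its known approximation guarantee requires networks of size exponential in $d$.

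Other work on the multivariate problem meets the same obstacle. The transport characterization of \citet{WZ} and the test of \citet{KKRW} are controlled through the Wasserstein convergence of empirical measures, whose exponent degrades with $d$. One-dimensional projections are easy to estimate, but they do not determine the order \citep{pinelis}, even for radial distributions \citep{gueant}.

We ask what a given number of samples \emph{can} certify. Following the usual practice for convex bodies, and for comparison theorems such as that of \citet{vanhandel}, we allow a multiplicative slack. A test must accept if $\mu\preceq\nu$. It must reject if $\mu$ is $\eps$-far, in the VDC, from being dominated by the dilation of $\nu$ by $\lambda$. No density, smoothness or parametric assumption is made. For measures on the Euclidean unit ball we obtain the following values for the smallest detectable $\eps$.

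\begin{center}
\begin{tabular}{lll}
\hline
Measures & Dilation & Minimax separation with $n$ samples ($n$ large)\\
\hline
symmetric & any fixed $\lambda>1$ & $\Theta_{d,\lambda}(1/n)$\\
symmetric & $8\le\lambda\le\sqrt{8d}$ & between $c\,e^{cd/\lambda^2}/n$ and $Ce^{Cd\log\lambda/\lambda^2}/n$\\
symmetric & $\lambda\ge\sqrt{8d}$ & between $cd/(n\log 4d)$ and $Cd/n$\\
centered & any fixed $\lambda>1$ & $n^{-\min\{1,4/d\}}$ up to logarithms, for fixed $d$\\
\hline
\end{tabular}
\end{center}

The first three rows come from one theorem, which identifies the constant in front of $1/n$ with an extremal quantity of linear algebra studied by \citet{alon}. The factor $\log\lambda$ in the second row is the gap in the known bounds for that quantity. To our knowledge, these are the first tests of the multivariate convex order that use polynomial time and polynomially many samples and carry a guarantee against every Lipschitz convex function.

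Related trade-offs between size and distortion are known for polytopes approximating one convex body \citep{barvinok,naszodi} and for misspecified linear bandits \citep{LSW}. Here one random sample must serve all level sets of all convex functions at once. Our main tool starts from the classical sampling lemma \citep{efron,GW}. It is close in spirit to bounds for sampling and discarding \citep{CG} and for stable sample compression \citep{BHMZ}. Those bounds use a solution that is determined by a small subset of the sample, and a dilated convex hull has no such subset. Our lower bounds adapt the moment-matching method for unseen symbols \citep{WY,AGPRY}.

Section~\ref{sec:order} sets up the testing problem. Section~\ref{sec:vdc} bounds the dilated VDC between empirical measures and states the leave-one-out inequality. Section~\ref{sec:minimax} gives the minimax rates for symmetric measures, and Section~\ref{sec:centered} treats measures without symmetry. Section~\ref{sec:learning} applies the results to learning under dominance constraints. All proofs are in the appendices.

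\section{The convex order up to a dilation}\label{sec:order}

Fix a norm $\|\cdot\|$ on $\R^d$, with closed unit ball $\B$ and dual norm $\|\cdot\|_*$. We write $\mu f=\int f\,d\mu$. A measure is \emph{symmetric} if it is invariant under $x\mapsto -x$, and \emph{centered} if its mean is zero. For a finite family $S$ of points, put $\co(S)=\conv(\{0\}\cup S)$ and $\aco(S)=\conv(\{0\}\cup S\cup -S)$. The letters $c,C$ denote positive universal constants, unless a dependence is indicated.

\paragraph{Dominance and couplings} We use the following classical characterization.

\begin{proposition}[\citealp{strassen}]\label{prop:strassen}
Probability measures $\mu,\nu$ on $\R^d$ with finite first moments satisfy $\mu\preceq\nu$ if and only if there are $X\sim\mu$ and $Y\sim\nu$ with $\E[Y\mid X]=X$.
\end{proposition}

\paragraph{Dilating the dominating measure} Let $\A$ be the set of convex $1$-Lipschitz functions on $\R^d$. Let $\nu^\lambda$ be the law of $\lambda Y$ for $Y\sim\nu$, and define
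\[
\VDC_\lambda(\nu\|\mu)=\sup_{f\in\A}\,(\mu f-\nu^\lambda f),\qquad \lambda\ge1 .
\]
This quantity vanishes exactly when $\mu\preceq\nu^\lambda$. At $\lambda=1$ it is the criterion of \citet{DSM}, with gradients constrained to the dual unit ball. If $\nu$ is centered and supported in $\B$, it is nonincreasing in $\lambda$ and differs from $\VDC_1$ by at most $\lambda-1$.

\begin{definition}[Minimax separation]\label{def:sep}
Let $\mathcal Q$ be a class of probability measures. We observe independent i.i.d.\ samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$, where $\mu,\nu\in\mathcal Q$. The separation $\eps_n(\lambda,\mathcal Q)$ is the infimum of the $\eps>0$ for which some test
\begin{enumerate}[(i),itemsep=0pt]
\item accepts with probability at least $9/10$ whenever $\mu\preceq\nu$, and
\item rejects with probability at least $9/10$ whenever $\VDC_\lambda(\nu\|\mu)\ge\eps$.
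\end{enumerate}
\end{definition}

We write $\Sym(\Omega)$ for the symmetric measures supported in $\Omega$, and $\mathcal C(\B)$ for the centered measures supported in $\B$.

\section{The dilated Variational Dominance Criterion}\label{sec:vdc}

Let $\A_0=\{f\in\A: f\ge f(0)=0\}$, and let $\A_s$ consist of the even members of $\A_0$. By convexity,
\begin{equation}\label{eq:super}
a f(x)\le f(ax)\qquad\text{for } f\in\A_0,\ a\ge1 .
\end{equation}
For symmetric measures, restricting the supremum in $\VDC_\lambda$ to $\A_s$ does not change it: take even parts and subtract constants. For centered measures, restricting it to $\A_0$ loses at most a factor $2$: subtract a supporting affine function at the origin and divide by $2$. With $\mu_n,\nu_n$ the empirical measures, our statistics are
\[
\widehat V_\lambda=\sup_{f\in\A_s}(\mu_nf-\nu_n^\lambda f),
\qquad
\widehat V^0_\lambda=\sup_{f\in\A_0}(\mu_nf-\nu_n^\lambda f).
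\]

Both are computed by the program familiar from convex regression. List the points $z_0=0$, $X_i$ and $\lambda Y_j$ as $z_0,\dots,z_{2n}$. Introduce values $f_a\in\R$ and subgradients $g_a\in\R^d$, and maximize the linear objective subject to
\[
f_0=0,\qquad g_0=0,\qquad \|g_a\|_*\le1,\qquad f_b\ge f_a+\langle g_a,z_b-z_a\rangle\quad\text{for all }a,b .
\]
This gives $\widehat V^0_\lambda$. For $\widehat V_\lambda$, add the constraints $f_b\ge f_a+\langle g_a,-z_b-z_a\rangle$. For the Euclidean norm these are second-order cone programs with $O(nd)$ variables and $O(n^2)$ constraints, so they can be solved to any given accuracy in polynomial time.

\subsection{The dilated VDC and approximate rank}

\begin{definition}\label{def:M}
For $\kappa>1$, let $M(d,\kappa)$ be the largest $M$ for which there are $z_1,\dots,z_M$ and $\phi_1,\dots,\phi_M$ in $\R^d$ with
\[
\langle\phi_i,z_i\rangle=1\quad\text{for all }i,\qquad |\langle\phi_i,z_j\rangle|\le1/\kappa\quad\text{for }i\ne j .
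\]
\end{definition}

Equivalently, $M(d,\kappa)$ is the largest size of a square matrix of rank at most $d$ with unit diagonal and off-diagonal entries in $[-1/\kappa,1/\kappa]$. By the separation theorem, in any finite family $(z_i)$ in $\R^d$,
\begin{equation}\label{eq:exposed}
\text{at most $M(d,\kappa)$ indices $i$ satisfy } z_i\notin\kappa\aco(z_j:j\ne i).
\end{equation}
The following estimates are known; the second and third are due in essence to \citet{alon}. We include their short proof in Appendix~\ref{app:vdc}.

\begin{proposition}\label{prop:M}
For all $\kappa>1$ we have $M(d,\kappa)\le(3\kappa/(\kappa-1))^d$. Moreover,
\[
M(d,\kappa)\le \exp\Big(\frac{36\,d\log\kappa}{\kappa^2}\Big)\ \text{ if }4\le\kappa\le\sqrt{2d},
\qquad
M(d,\kappa)\le2d\ \text{ if }\kappa\ge\sqrt{2d}.
\]
Conversely, $M(d,\kappa)\ge\max\{d,\frac12e^{d/(2\kappa^2)}\}$, and a system of at least this size exists in which $\phi_i=z_i$ are Euclidean unit vectors.
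\end{proposition}

\subsection{Statistical rates for the dilated VDC}

Our main upper bound says that dominance survives sampling, up to a dilation and an error of order $1/n$.

\begin{theorem}\label{thm:upper}
Let $1<\kappa<\lambda$ and $\eta=\min\{1,\lambda/\kappa-1\}$. For every norm and all $\mu\preceq\nu$ supported in $\B$,
\[
\E\,\widehat V_\lambda\le \frac{C\,M(d,\kappa)}{\eta^2\,n}.
\]
\end{theorem}

The constant $C$ is universal, and there is no logarithm of $n$ or $d$. The same argument gives a statement that involves no norm and no bound on the support: a dilated sample \emph{exactly} dominates all but a fraction $O(M/n)$ of the population.

\begin{theorem}\label{thm:exact}
Let $\kappa,\lambda,\eta$ be as in Theorem~\ref{thm:upper}. Let $\nu$ be any symmetric probability measure on $\R^d$ with finite first moment, and put $\bar\nu_n=\frac1{2n}\sum_j(\delta_{Y_j}+\delta_{-Y_j})$. There is a function $\delta$ of the sample with $\E\,\delta\le CM(d,\kappa)/(\eta^2n)$ such that, for every realization, some probability measure $\rho$ satisfies
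\[
\rho\preceq\bar\nu_n^\lambda\qquad\text{and}\qquad d_{\mathrm{TV}}(\rho,\nu)\le\delta .
\]
\end{theorem}

In the other direction, a violation of the order is witnessed by a single function, so it remains visible in the sample.

\begin{proposition}\label{prop:sound}
Let $1\le\lambda'<\lambda$, $\gamma=\min\{1,\lambda/\lambda'-1\}$ and $s>0$. If $\mu,\nu\in\Sym(\B)$, then with probability at least $1-2e^{-s}$,
\[
\VDC_\lambda(\nu\|\mu)\le2\widehat V_{\lambda'}+\frac{C\lambda's}{\gamma n}.
\]
If $\mu,\nu\in\mathcal C(\B)$, the same holds with $4\widehat V^0_{\lambda'}$ in place of $2\widehat V_{\lambda'}$.
\end{proposition}

\subsection{A leave-one-out inequality with deletions}

By \eqref{eq:exposed} and exchangeability, a fresh point lies outside $\kappa\aco(Y_1,\dots,Y_n)$ with probability at most $M(d,\kappa)/(n+1)$. This controls convex sets that contain the whole sample. A sublevel set of the optimal critic, however, excludes part of the sample, and that part depends on the data. We need to know that each excluded point uncovers only about $1/n$ of the mass. This holds in great generality.

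\begin{definition}[Covering rules]\label{def:rule}
A covering rule on a measurable space $\mathcal Z$ assigns a set $H(S)\subseteq\mathcal Z$ to each finite multiset $S$ of points, in such a way that $S\subseteq S'$ implies $H(S)\subseteq H(S')$ and the relation $z\in H(z_1,\dots,z_m)$ is jointly measurable. It has index at most $M$ if, in every finite family $(z_i)$, at most $M$ indices $i$ satisfy $z_i\notin H(z_j:j\ne i)$.
\end{definition}

\begin{theorem}\label{thm:delete}
Let $H$ be a covering rule of index at most $M$, where $M\ge1$. Let $Y_1,\dots,Y_n,Y_1',\dots,Y_n'$ be i.i.d., and let $0<\eta\le1$. Then
\[
\E\max_{R\subseteq[n]}\Big[\#\big\{i: Y_i'\notin H(Y_j:j\notin R)\big\}-(1+\eta)|R|\Big]\le\frac{800\,M}{\eta^2}.
\]
\end{theorem}

A union bound over $R$ would cost $\log n$ for each deleted point. The proof avoids describing $R$. It reveals the sample in random batches of doubling size, looks only at points that are not yet covered, and stops when about $\eta|R|$ undeleted points remain uncovered. Each batch contributes $O(M)$ undeleted points on average, and most deleted points that are encountered fall in the last few batches. The run can therefore be encoded with $O(M/\eta)$ bits on average, apart from its stopping time.

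\section{Minimax rates for dominance testing}\label{sec:minimax}

Theorem~\ref{thm:upper} and Proposition~\ref{prop:sound} show that thresholding the dilated VDC is a valid test. No other procedure does much better, whatever its computational cost.

\begin{theorem}\label{thm:minimax}
Let $1<\kappa<\lambda<\kappa'$ and $\eta=\min\{1,\lambda/\kappa-1\}$.
\begin{enumerate}[(i)]
\item For every norm on $\R^d$ and every $n$,
\[
\eps_n(\lambda,\Sym(\B))\le\frac{C}{\eta^2}\cdot\frac{M(d,\kappa)}{n}.
\]
The bound is achieved by thresholding $\widehat V_{\lambda'}$ for a suitable $\lambda'<\lambda$.
\item Let $M'=M(d,\kappa')$. There is a norm on $\R^d$ such that, for all $n\ge M'\log(4M')$,
\[
\eps_n(\lambda,\Sym(\B))\ge c\Big(1-\frac\lambda{\kappa'}\Big)\cdot\frac{M'}{n\log(4M')}.
\]
\end{enumerate}
\end{theorem}

The norm in (ii) is one in which an extremal system has $\|z_i\|=\|\phi_i\|_*=1$. The systems in Proposition~\ref{prop:M} have this property for the Euclidean norm, which gives explicit bounds.

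\begin{corollary}\label{cor:euclid}
Let the norm be Euclidean, and write $\eps_n=\eps_n(\lambda,\Sym(\B))$.
\begin{enumerate}[(i),itemsep=0pt]
\item For every $\lambda>1$, $\eps_n\le C_{d,\lambda}/n$.
\item If $8\le\lambda\le\sqrt{8d}$, then $\eps_n\le C\exp(144\,d\log\lambda/\lambda^2)/n$. If $\lambda\ge\sqrt{8d}$, then $\eps_n\le Cd/n$.
\item For every $\lambda>1$ and all sufficiently large $n$,
\[
\eps_n\ge\frac cn\max\Big\{\frac{d}{\log(4d)},\,e^{d/(16\lambda^2)}\Big\}.
\]
Moreover, $\eps_n\ge 1/24$ whenever $n\le\frac12e^{d/(16\lambda^2)}$.
\end{enumerate}
\end{corollary}

Thus linearly many samples suffice for a dilation of order $\sqrt d$, while polynomially many samples cannot certify a dilation $o(\sqrt{d/\log d})$. The second statement applies to any test, including those built on neural critics. Removing $\log\lambda$ from (ii) would, by Proposition~\ref{prop:lower} in Appendix~\ref{app:minimax}, bound the size of spherical codes with correlations at most $\delta$ in absolute value by $e^{C\delta^2d}$, for fixed small $\delta$ and large $d$. This would match the Gilbert--Varshamov bound up to a constant in the exponent, which to our knowledge is open; see \citet{alon}.

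Theorem~\ref{thm:minimax} describes the worst case in dimension $d$. A scale-sensitive version of $M$ gives the rate for each individual norm and support. Let $\Omega=-\Omega$ be a compact set that contains $0$, with $\max_{z\in\Omega}\|z\|=1$. Let $N_\Omega(\lambda,t)$ be the largest number of points $z_i\in\Omega$ such that $\dist(z_i,\lambda\aco(z_j:j\ne i))>t$ for every $i$, and put
\[
e_n(\lambda,\Omega)=\sup_{t>0}\ t\,\min\{1,N_\Omega(\lambda,t)/n\}.
\]

\begin{theorem}\label{thm:support}
For every norm, every such $\Omega$, all $1\le\kappa<\lambda$ and all $n\ge2$,
\[
\frac{c\,e_n(\lambda,\Omega)}{\log^2n}\le\eps_n(\lambda,\Sym(\Omega))\le C_{\kappa,\lambda}\,e_n(\kappa,\Omega)\log n .
\]
The constants do not depend on the dimension, the norm or $\Omega$.
\end{theorem}

\section{From symmetric to general measures}\label{sec:centered}

In this section the norm is Euclidean.

\paragraph{Symmetrizing the data} The upper bounds above apply to nonsymmetric data in two ways. First, let $\mu,\nu$ be arbitrary measures on $\B$, and let $X,X'\sim\mu$ and $Y,Y'\sim\nu$ be independent. If $\mu\preceq\nu$, then the symmetric laws of $(X-X')/2$ and $(Y-Y')/2$ are ordered, so the test applied to differences accepts. By Jensen's inequality, it rejects if some $f\in\A$ has $\E f(X-\E X)\ge\E f(\lambda(Y-Y'))+2\eps$. The means need not be known.

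Second, for nonnegative random vectors, such as vectors of losses, multiply each coordinate by an independent random sign. The sign average of a convex function is convex and nondecreasing on the positive orthant. Conversely, if $f\in\A$ is nondecreasing, then $x\mapsto f(|x_1|,\dots,|x_d|)$ belongs to $\A$. Hence Corollary~\ref{cor:euclid}(i)--(ii) holds unchanged for the increasing convex order on the orthant, with no symmetry assumption.

\paragraph{Dilation alone} If we keep the pure dilation and assume only that the measures are centered, the exponent depends on the dimension again. For $d\ge5$ it is twice the exponent in the undilated bound $n^{-2/d}$.

\begin{theorem}\label{thm:centered}
Fix $d$ and $\lambda>1$, and write $\eps_n=\eps_n(\lambda,\mathcal C(\B))$. For $n\ge2$, with constants depending on $d$ and $\lambda$,
\[
\begin{array}{rcll}
c/n&\le\ \eps_n\ \le& C/n&\quad\text{if }d\le3,\\[2pt]
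c/n&\le\ \eps_n\ \le& C(\log n)/n&\quad\text{if }d=4,\\[2pt]
c\,n^{-4/d}/\log^2n&\le\ \eps_n\ \le& C\,n^{-4/d}&\quad\text{if }d\ge5 .
\end{array}
\]
The upper bounds are achieved by thresholding $\widehat V^0_{\sqrt\lambda}$.
\end{theorem}

The obstruction is a cone, since dilation about its apex does not move it. A centered measure can put mass of order $h$ far out on a cone and the remaining mass within distance $h$ of the apex. The cone has about $h^{-(d-2)/2}$ rays that each protrude by $h$ from the hull of the others. They cannot all be sampled when $nh\lesssim h^{-(d-2)/2}$, that is, when $h\lesssim n^{-2/d}$. The resulting violation has size $h^2$. Appendix~\ref{app:centered} makes this precise and shows that it is the worst case.

\section{Learning distributions with the dilated VDC}\label{sec:learning}

\citet{DSM} propose minimizing a loss $L(\theta)$ over generators whose laws $\nu_\theta$ dominate a baseline $\mu$. Replacing the constraint by its dilated empirical version gives a guarantee on both the loss and the constraint. Write $\widehat V_{\lambda'}(\theta)$ for the statistic computed from $n$ samples of $\mu$ and $n$ independent samples of $\nu_\theta$. The same latent noise may be used for all $\theta$.

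\begin{corollary}\label{cor:learning}
Let $\Theta$ be finite, let $\mu$ and all $\nu_\theta$ belong to $\Sym(\B)$, and suppose that $\mu\preceq\nu_\theta$ for some $\theta\in\Theta$. Let $\kappa,\lambda,\eta$ be as in Theorem~\ref{thm:upper} and put $\lambda'=\kappa\sqrt{1+\eta}$. Let $\hat\theta$ minimize $L$ subject to $\widehat V_{\lambda'}(\theta)\le C_0M(d,\kappa)/(\eta^2n)$, for a suitable universal constant $C_0$. With probability at least $9/10$, this problem is feasible and
\[
L(\hat\theta)\le\min_{\theta:\,\mu\preceq\nu_\theta}L(\theta),
\qquad
\VDC_\lambda(\nu_{\hat\theta}\|\mu)\le C\,\frac{M(d,\kappa)+\kappa\log(2|\Theta|)}{\eta^2n}.
\]
\end{corollary}

For generators described by $p$ bits and $\lambda=3\sqrt d$, the violation is $O((d+p\sqrt d)/n)$. The critic ranges over all of $\A$, so there is no approximation error from a choice of architecture. Each evaluation of the constraint is a convex program. The corollary makes no claim about the cost of optimizing over $\theta$.

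\section{Conclusion}

Up to a dilation, the convex order between symmetric measures can be tested at rate $1/n$ by a convex program. The dependence on the dimension is governed by the approximate rank of the identity matrix, and it becomes linear once the dilation reaches order $\sqrt d$. For measures that are only centered, a fixed dilation gives the rate $n^{-4/d}$ in dimension $d\ge5$. We have not determined the logarithmic factors in Theorems~\ref{thm:minimax}--\ref{thm:centered}, nor the sharp dependence on $\lambda-1$ when $\lambda$ tends to $1$ with $n$.

\newpage
\appendix

\section{Proofs of Section~\ref{sec:vdc}}\label{app:vdc}

\begin{proof}[Proof of Proposition~\ref{prop:M}]
Take a system of size $M$ as in Definition~\ref{def:M}. On the span of the $z_i$, use the norm with unit ball $\aco(z_1,\dots,z_M)$. Each $\phi_i$ has dual norm at most $1$, so the $z_i$ are $(1-1/\kappa)$-separated. Comparing volumes gives $M\le(1+2\kappa/(\kappa-1))^d\le(3\kappa/(\kappa-1))^d$.

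For an integer $p\ge1$, the matrix $A=(\langle\phi_i,z_j\rangle^p)_{i,j}$ has rank at most $r=\binom{d+p-1}{p}$. Hence
\[
M^2=(\operatorname{tr}A)^2\le r\|A\|_F^2\le r(M+M^2\kappa^{-2p}),
\]
and $M\le2r$ whenever $r\le\kappa^{2p}/2$. If $\kappa^2\ge2d$, take $p=1$. If $4\le\kappa\le\sqrt{2d}$, take $p=\lceil16d/\kappa^2\rceil\le18d/\kappa^2$. Then $r\le(e(1+d/p))^p\le(\kappa^2/2)^p$, so $M\le\kappa^{2p}$.

An orthonormal basis gives $M(d,\kappa)\ge d$. Finally, take a maximal subset of $\{\pm d^{-1/2}\}^d$ whose pairwise inner products lie in $[-1/\kappa,1/\kappa]$. By Hoeffding's inequality, each member excludes at most a fraction $2e^{-d/(2\kappa^2)}$ of the cube. So the subset has at least $\frac12e^{d/(2\kappa^2)}$ members.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:delete}]
Let $\nu$ be the common law, and put $\alpha=\eta/10$. Write $Y_S=(Y_i)_{i\in S}$. Let $R$ be a maximizing set, chosen as a measurable function of the data $(Y,Y')$, and let $D=\#\{i:Y_i'\notin H(Y_{[n]\setminus R})\}$. We must show that
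\begin{equation}\label{eq:goal}
\E D\le(1+10\alpha)\,\E|R|+8M/\alpha^2 .
\end{equation}
Independently of the data, draw i.i.d.\ labels $\ell_1,\dots,\ell_n$ with $\Prob(\ell_i=j)=2^{-j}$ for $j\ge1$. Let $J_0$ be the least integer with $2^{J_0}\ge2/\alpha$, and fix an integer $J_1\ge J_0$ with $2^{J_1}\ge n$.

\medskip\noindent\emph{Step 1: runs and their weights.}
A \emph{run} consists of an integer $J\in[J_0,J_1]$ and sets $R_{J_1},R_{J_1-1},\dots,R_J$ chosen as follows. Start with $U_{J_1+1}=\mathcal Z$. For $j=J_1,\dots,J$, let
\[
Q_j=\{i:\ell_i=j,\ Y_i\in U_{j+1}\},
\]
choose any subset $R_j\subseteq Q_j$, and put
\[
S_j=Q_j\setminus R_j,\qquad U_j=U_{j+1}\setminus H(Y_{S_j}).
\]
With $p_j=2^{J-j-1}$, attach to the run the weight and the counts
\begin{gather*}
w=2^{-(J-J_0+1)}\prod_{j=J}^{J_1}p_j^{|R_j|}(1-p_j)^{|S_j|},\\
N=\#\{i:\ell_i<J,\ Y_i\in U_J\},\qquad N'=\#\{i:\ell_i<J,\ Y_i'\in U_J\}.
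\end{gather*}

Fix $J$, and condition on all labels and on the $Y_i$ with $\ell_i\ge J$. This determines the runs that stop at $J$, their sets $U_J$ and their weights. These weights sum to $2^{-(J-J_0+1)}$. The variables $Y_i,Y_i'$ with $\ell_i<J$ remain i.i.d.\ with law $\nu$. Since $(1+\alpha\nu(U_J))(1-\alpha\nu(U_J))\le1$, the conditional expectation of $(1+\alpha)^{N'}(1-\alpha)^N$ is at most $1$ for each of these runs. Summing over $J$,
\[
\E\sum_{\text{runs}}w\,(1+\alpha)^{N'}(1-\alpha)^N\le1 .
\]
By Jensen's inequality, any run selected as a function of the data and the labels therefore satisfies
\begin{equation}\label{eq:occam}
\log(1+\alpha)\,\E N'\le\log\frac1{1-\alpha}\,\E N+\E\log\frac1w .
\end{equation}

\medskip\noindent\emph{Step 2: the run associated with $R$.}
Let $J$ be the least integer at least $J_0$ with $M2^J\ge\alpha|R|$, and choose $R_j=Q_j\cap R$. Then $J\le J_1$, the integer $J$ depends only on the data, and
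\begin{equation}\label{eq:J}
2^J\le\frac4\alpha+\frac{2\alpha|R|}{M},\qquad 2^{-J}|R|\le\frac M\alpha .
\end{equation}
Write $\E_\ell$ for expectation over the labels with the data fixed. For $J\le j\le J_1+1$, let
\[
W_j=\{i\notin R:\ \ell_i<j,\ Y_i\in U_j\}.
\]
We claim that
\begin{equation}\label{eq:W}
\E_\ell|W_j|\le M2^j\quad(J\le j\le J_1+1),\qquad \E_\ell|S_j|\le4M\quad(J\le j\le J_1).
\end{equation}
The first bound is trivial for $j=J_1+1$. For $j\le J_1$, condition also on the values $\max\{\ell_i,j\}$, $i\in[n]$. This determines $W_{j+1}$. The set $S_j$ contains each element of $W_{j+1}$ independently with probability $q=2^{-j}/(1-2^{-j})\in[2^{-j},2^{1-j}]$. For $i\in W_{j+1}$, the event $A_i=\{Y_i\notin H(Y_{S_j\setminus\{i\}})\}$ is independent of $\{i\in S_j\}$. By the definition of the index, $A_i$ occurs for at most $M$ elements of $S_j$. Under the conditioning we thus have $q\sum_i\Prob(A_i)\le M$. Now $W_j$ consists of the $i\in W_{j+1}\setminus S_j$ for which $A_i$ occurs, so its conditional expected size is $(1-q)\sum_i\Prob(A_i)\le M2^j$. Finally, $\E_\ell|S_j|=q\,\E_\ell|W_{j+1}|\le4M$. This proves \eqref{eq:W}.

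\medskip\noindent\emph{Step 3: the three terms of \eqref{eq:occam}.}
Each $S_j$ avoids $R$. By monotonicity of $H$, the set $U_J$ contains the complement of $H(Y_{[n]\setminus R})$. Hence
\[
\E_\ell N'\ge(1-2^{1-J})D\ge(1-\alpha)D .
\]
Next, $N\le|R|+|W_J|$, so \eqref{eq:J} and \eqref{eq:W} give
\[
\E_\ell N\le(1+2\alpha)|R|+4M/\alpha .
\]
For the weight, \eqref{eq:J} gives $J-J_0+1\le2^{J-J_0}\le2+\alpha^2|R|$ and $\E_\ell|R_j|\le2^{-j}|R|\le2^{J-j}M/\alpha$. Using $-\log(1-p)\le2p$ for $p\le1/2$, we obtain
\begin{align*}
\E_\ell\log\frac1w
&\le2+\alpha^2|R|+\sum_{k\ge0}\Big((k+1)2^{-k}\frac M\alpha+2^{-k}\cdot4M\Big)\\
&=2+\alpha^2|R|+\frac{4M}\alpha+8M\ \le\ \alpha^2|R|+\frac{5M}\alpha .
\end{align*}
Insert these bounds in \eqref{eq:occam}, and use $\log(1+\alpha)\ge\alpha(1-\alpha)$ and $-\log(1-\alpha)\le\alpha/(1-\alpha)$. This yields
\[
\E D\le(1-\alpha)^{-3}\Big((1+3\alpha)\,\E|R|+\frac{4M}\alpha+\frac{5M}{\alpha^2}\Big).
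\]
Since $\alpha\le1/10$, this implies \eqref{eq:goal}.
\end{proof}

From now on, $Y_1',\dots,Y_n'$ is a second sample from $\nu$, independent of $Y=(Y_1,\dots,Y_n)$, and $\nu_n'$ is its empirical measure. Suprema over subsets of $\A$ are measurable, because these sets are separable for locally uniform convergence. The next lemma reduces the null hypothesis to the case $\mu=\nu$.

\begin{lemma}\label{lem:reduce}
If $\mu\preceq\nu$ are supported in $\B$ and $\mathcal F\subseteq\A$, then
\[
\E\sup_{f\in\mathcal F}(\mu_nf-\nu_n^\lambda f)\le\E\sup_{f\in\mathcal F}(\nu_n'f-\nu_n^\lambda f).
\]
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:strassen}, we may take the pairs $(X_i,Y_i')$ to be i.i.d., independent of $Y$, with $\E[Y_i'\mid X_i]=X_i$. Then $\mu_nf\le\E[\nu_n'f\mid X,Y]$ for every $f\in\A$. Subtract $\nu_n^\lambda f$, move the supremum inside the conditional expectation, and integrate.
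\end{proof}

The following lemma applies Theorem~\ref{thm:delete} to sublevel sets. The sets $E$ and $G$ are needed only for Theorems~\ref{thm:support} and~\ref{thm:centered}.

\begin{lemma}\label{lem:level}
Let $(\operatorname{hull},\mathcal F)$ be either $(\aco,\A_s)$ or $(\co,\A_0)$. Let $\kappa\ge1$, $1<\beta\le2$ and $M\ge1$. Let $E\ni0$ be compact and convex, and let $G\subseteq\R^d$ be closed. Suppose that every finite family $(z_i)$ in $G$ with
\[
z_i\notin\kappa\operatorname{hull}(z_j:j\ne i)+(1-1/\beta)E\qquad\text{for all }i
\]
has at most $M$ members. Then for every probability measure $\nu$ there is a function $\Delta\ge0$ of $(Y,Y')$ with
\[
\E\Delta\le\frac{800M}{(\beta-1)^2}+n\,\nu(G^c),
\]
such that, for all $f\in\mathcal F$ and all $t\ge\max_Ef$,
\begin{equation}\label{eq:level}
\nu_n'(f>t)\le\beta\,\nu_n^{\beta\kappa}(f>t)+\Delta/n .
\end{equation}
\end{lemma}

\begin{proof}
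The rule $H(S)=(\kappa\operatorname{hull}(S)+(1-1/\beta)E)\cup G^c$ is a covering rule of index at most $M$. Let $\Delta$ be the maximum in Theorem~\ref{thm:delete} with $\eta=\beta-1$, plus $\#\{i:Y_i'\notin G\}$. Taking $R=\emptyset$ shows that $\Delta\ge0$.

Given $f$ and $t$, take $R=\{j:f(\beta\kappa Y_j)>t\}$. If $y\in\operatorname{hull}(Y_j:j\notin R)$, then $f(\beta\kappa y)\le t$. For $e\in E$, convexity gives
\[
f\big(\kappa y+(1-1/\beta)e\big)\le\beta^{-1}f(\beta\kappa y)+(1-1/\beta)f(e)\le t .
\]
So every $Y_i'\in G$ with $f(Y_i')>t$ lies outside $H(Y_j:j\notin R)$, and \eqref{eq:level} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\beta=\sqrt{1+\eta}$, so that $\beta-1\ge\eta/3$ and $\beta^2\kappa\le\lambda$. By \eqref{eq:exposed}, Lemma~\ref{lem:level} applies to $(\aco,\A_s)$ with $E=\{0\}$, $G=\R^d$ and $M=M(d,\kappa)$. Every $f\in\A_s$ takes values in $[0,1]$ on $\B$. Integrating \eqref{eq:level} over $t\in[0,1]$ and using \eqref{eq:super}, we get
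\[
\nu_n'f\le\beta\,\nu_n^{\beta\kappa}f+\Delta/n\le\nu_n^\lambda f+\Delta/n .
\]
Lemma~\ref{lem:reduce} now gives $\E\widehat V_\lambda\le\E\Delta/n\le7200\,M(d,\kappa)/(\eta^2n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Take $\beta$ and $\Delta$ as in the preceding proof, and put $\delta=\min\{1,\E[\Delta\mid Y]/n\}$. Fix $Y$. Integrating \eqref{eq:level} over $Y'$ gives $\nu(f>t)\le\beta\nu_n^{\beta\kappa}(f>t)+\delta$ for all $f\in\A_s$ and $t\ge0$.

Let $\mathcal W=\{w\in L^\infty(\nu):0\le w\le1,\ \nu w\ge1-\delta\}$. For a given $f\in\A_s$, choose $w\in\mathcal W$ so as to remove the mass $\delta$ on which $f$ is largest. Then
\[
\nu(wf)=\int_0^\infty(\nu(f>t)-\delta)_+\,dt\le\beta\,\nu_n^{\beta\kappa}f\le\bar\nu_n^\lambda f .
\]
The set $\mathcal W$ is convex and weak-$*$ compact, and $\A_s$ is convex. The function $\nu(wf)-\bar\nu_n^\lambda f$ is affine in each argument, and it is continuous in $w$ because $f\in L^1(\nu)$. Under these conditions the minimum over $w$ and the supremum over $f$ commute \citep{fan}. Hence a single $w\in\mathcal W$ satisfies $\nu(wf)\le\bar\nu_n^\lambda f$ for all $f\in\A_s$. We may replace $w$ by its even part. The measure $\rho=w\,\nu+(1-\nu w)\delta_0$ is then symmetric and within $\delta$ of $\nu$ in total variation. It satisfies $\VDC_\lambda(\bar\nu_n\|\rho)=0$, which is the claim.
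\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sound}]
Let $f$ maximize $\mu f-\nu^\lambda f$ over $\A_s$ in the symmetric case, and over $\A_0$ in the centered case. A maximizer exists by the Arzel\`a--Ascoli theorem. The variables $f(X_i)$ and $f(\lambda'Y_i)$ lie in $[0,\lambda']$, so their variances are at most $\lambda'$ times their means. Let $a=\gamma/3$. By Bernstein's inequality, with probability at least $1-2e^{-s}$,
\[
\mu_nf\ge(1-a)\mu f-\frac{C\lambda's}{an},\qquad
\nu_n^{\lambda'}f\le(1+a)\nu^{\lambda'}f+\frac{C\lambda's}{an}.
\]
We have $1+a\le(1-a)(1+\gamma)$, and $(1+\gamma)\nu^{\lambda'}f\le\nu^\lambda f$ by \eqref{eq:super}. Therefore
\[
\mu_nf-\nu_n^{\lambda'}f\ge(1-a)(\mu f-\nu^\lambda f)-\frac{2C\lambda's}{an}.
\]
It remains to use $1-a\ge1/2$ and the comparison of $\A_s$ and $\A_0$ with $\A$ from Section~\ref{sec:vdc}.
\end{proof}

\section{Proofs of Section~\ref{sec:minimax}}\label{app:minimax}

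We first record how a bound under the null hypothesis becomes a test.

\begin{lemma}\label{lem:test}
Let $\lambda',\lambda,\gamma$ be as in Proposition~\ref{prop:sound}, and let $a>0$. Suppose that $\mathcal Q\subseteq\Sym(\B)$ and that $\E\widehat V_{\lambda'}\le a$ for all $\mu\preceq\nu$ in $\mathcal Q$. Then
\[
\eps_n(\lambda,\mathcal Q)\le40a+\frac{C\lambda'}{\gamma n}.
\]
The same holds for $\mathcal Q\subseteq\mathcal C(\B)$ with $\widehat V^0_{\lambda'}$ in place of $\widehat V_{\lambda'}$.
\end{lemma}

\begin{proof}
Accept when the statistic is at most $10a$. Markov's inequality gives Definition~\ref{def:sep}(i). Proposition~\ref{prop:sound} with $s=3$ gives Definition~\ref{def:sep}(ii).
\end{proof}

All our lower bounds use one moment-matching construction, a variant of those of \citet{WY} and \citet{AGPRY}.

\begin{lemma}\label{lem:mixture}
Let $M,D\ge1$ be integers, $b=1/(4D^2)$ and $0<m\le1/M$. Assume that
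\begin{equation}\label{eq:bin}
M\,\Prob(\mathrm{Bin}(n,m)>D)\le1/4 .
\end{equation}
Let $\nu_*$ and $\sigma_i\preceq\tau_i$, $i\le M$, be probability measures. For $q\in[0,1]^M$, put
\[
\nu_q=(1-Mm)\nu_*+m\sum_{i=1}^M\big((1-q_i)\sigma_i+q_i\tau_i\big),\qquad \mu=\nu_{(b,\dots,b)} .
\]
Suppose that every $\nu_q$ belongs to $\mathcal Q$, and that $\VDC_\lambda(\nu_q\|\mu)\ge\eps$ whenever at least $M/3$ coordinates of $q$ vanish. Then $\eps_n(\lambda,\mathcal Q)\ge\eps$. Condition \eqref{eq:bin} holds if $D=\lceil\log(4M)\rceil$ and $nm\le D/e^2$.
\end{lemma}

\begin{proof}
For a polynomial $P$ of degree at most $D$, Markov's polynomial inequality states that $\|P'\|_{[0,1]}\le2D^2\|P\|_{[0,1]}$, in supremum norms. Hence $\|P\|_{[0,1]}\le\|P\|_{[b,1]}+\frac12\|P\|_{[0,1]}$, and $|P(0)|\le2\|P\|_{[b,1]}$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\chi$ on $[b,1]$, of total variation norm at most $2$, with $\int P\,d\chi=P(0)$ for all such $P$. Its total mass is $1$, so the mass $z$ of its positive part lies in $[1,3/2]$. The probability measures
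\[
\pi_0=\chi^+/z,\qquad \pi_1=(\delta_0+\chi^-)/z
\]
have the same moments up to degree $D$. The first is supported in $[b,1]$, and $\pi_1(\{0\})\ge2/3$.

Draw $q$ from $\pi_0^{\otimes M}$ or from $\pi_1^{\otimes M}$. Generate each $Y_j\sim\nu_q$ by first choosing one of the $M+1$ mixture components; the law of this choice does not depend on $q$. Given these choices, suppose that component $i$ is used $n_i$ times. The joint law of those $n_i$ points is a polynomial in $q_i$ of degree at most $n_i$. If all $n_i\le D$, the two priors therefore give the same conditional law to $Y$. The law of $X$ does not involve $q$. By \eqref{eq:bin}, the two laws of the data are within $1/4$ in total variation.

Under the first prior, $\mu\preceq\nu_q$ always holds, so a valid test accepts with probability at least $0.9$. Under the second, the expected number of nonzero coordinates is at most $M/3$. So at least $M/3$ coordinates vanish with probability at least $1/2$, and a test valid for $\eps$ accepts with probability at most $0.55$. This is a contradiction.

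The last assertion follows from $\Prob(\mathrm{Bin}(n,m)\ge D)\le(enm/D)^D\le e^{-D}$.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $\Omega=-\Omega$ contain $0$. Suppose that $z_1,\dots,z_M\in\Omega$ satisfy $\dist(z_i,\lambda\aco(z_j:j\ne i))\ge t$ for all $i$. Then
\[
\eps_n(\lambda,\Sym(\Omega))\ge c\,t\,\min\Big\{\frac1{\log^2(4M)},\ \frac{M}{n\log(4M)}\Big\}.
\]
If $2n^2\le M$, then $\eps_n(\lambda,\Sym(\Omega))\ge t/12$.
\end{proposition}

\begin{proof}
In Lemma~\ref{lem:mixture}, take $\nu_*=\sigma_i=\delta_0$ and $\tau_i=\frac12(\delta_{z_i}+\delta_{-z_i})$. The function
\[
f(x)=\dist\big(x,\lambda\aco(z_j:q_j>0)\big)
\]
belongs to $\A_s$ and vanishes on the support of $\nu_q^\lambda$. It satisfies $f(\pm z_i)\ge t$ when $q_i=0$. So the lemma applies with $\eps=tMmb/3$. For the first bound, take $D=\lceil\log(4M)\rceil$ and $m=\min\{1/M,D/(e^2n)\}$. For the second, take $D=1$ and $m=1/M$; the left side of \eqref{eq:bin} is then at most $n^2/(2M)\le1/4$.
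\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
(i) We may assume $\kappa\le\sqrt{2d}$. Indeed, lowering a larger $\kappa$ to this value does not decrease $\eta$, and it at most doubles $M(d,\kappa)$ by Proposition~\ref{prop:M}. Take $\lambda'=\kappa\sqrt{1+\eta}$. Both $\lambda'/\kappa-1$ and $\lambda/\lambda'-1$ are at least $\eta/3$, and $\lambda'\le2\sqrt d\le2M(d,\kappa)$. Apply Theorem~\ref{thm:upper} with $\lambda'$ in place of $\lambda$, and then Lemma~\ref{lem:test}.

(ii) Take a system $(z_i,\phi_i)$ of size $M'$ for $\kappa'$. Let $\B$ be the convex hull of the points $\pm z_i$ and of a Euclidean ball centered at $0$, small enough that all $|\langle\phi_i,\cdot\rangle|\le1$ on it. Then $z_i\in\B$ and $\|\phi_i\|_*\le1$. Testing against $\phi_i$ gives
\begin{equation}\label{eq:margin}
\dist(z_i,\lambda\aco(z_j:j\ne i))\ge1-\lambda/\kappa' .
\end{equation}
Proposition~\ref{prop:lower} completes the proof.
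\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:euclid}]
For (i) and (ii), combine Theorem~\ref{thm:minimax}(i) with Proposition~\ref{prop:M}, taking $\kappa=\sqrt\lambda$ and $\kappa=\lambda/2$ respectively. For (iii), take the Euclidean system of Proposition~\ref{prop:M} for $\kappa'=2\lambda$. Its size is $M\ge\max\{d,\frac12e^{d/(8\lambda^2)}\}$, and \eqref{eq:margin} holds with right side $1/2$. Apply Proposition~\ref{prop:lower}, noting that $M/\log(4M)$ is increasing in $M\ge1$ and at least $c\sqrt M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:support}]
For the lower bound, fix $t$ with $N_\Omega(\lambda,t)\ge1$. Apply Proposition~\ref{prop:lower} to $M=\min\{n,N_\Omega(\lambda,t)\}$ points of an extremal family. This gives $\eps_n\ge ctM/(n\log^2(4n))$. Take the supremum over $t$.

For the upper bound, constants may depend on $\kappa$ and $\lambda$. A single point of norm one shows that $N_\Omega(\kappa,t)\ge1$ for $t<1$, so $e_n(\kappa,\Omega)\ge1/n$. Put $\lambda'=\sqrt{\kappa\lambda}$, $\beta=\min\{2,\sqrt{\lambda'/\kappa}\}$ and $L=\lceil\log_2n\rceil$. For $1\le l\le L$, apply Lemma~\ref{lem:level} to $(\aco,\A_s)$ with
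\[
G=\Omega,\qquad E=2^{-l}\B,\qquad M=N_\Omega\big(\kappa,(1-1/\beta)2^{-l}\big).
\]
Let $\Delta_l$ be the minimum of the resulting variable and $n$. Then \eqref{eq:level} holds with $\Delta_l$ for all $t\ge2^{-l}$, and
\[
2^{-l}\,\E\Delta_l/n\le C\,2^{-l}\min\{1,M/n\}\le C\,e_n(\kappa,\Omega).
\]
Integrate \eqref{eq:level} over each interval $[2^{-l},2^{1-l}]$, and bound $\nu_n'(f>t)$ by $1$ for $t<2^{-L}$. For all $f\in\A_s$, this gives
\[
\nu_n'f\le\nu_n^{\lambda'}f+\frac1n+\frac1n\sum_{l=1}^L2^{-l}\Delta_l .
\]
Lemmas~\ref{lem:reduce} and~\ref{lem:test} finish the proof.
\end{proof}

\section{Proofs of Section~\ref{sec:centered}}\label{app:centered}

Here the norm is Euclidean. The next lemma replaces \eqref{eq:exposed} when there is no symmetry. Radial projection removes one dimension, and the packing argument of \citet{dudley} does the rest.

\begin{lemma}\label{lem:cone}
Let $d\ge3$, $\kappa>1$ and $\rho\ge1$. If $z_1,\dots,z_N\in\rho\B$ satisfy $\dist(z_i,\kappa\co(z_j:j\ne i))>1$ for all $i$, then $N\le C_{d,\kappa}\,\rho^{(d-2)/2}$.
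\end{lemma}

\begin{proof}
We have $\|z_i\|>1$, and separation gives unit vectors $\phi_i$ with
\begin{equation}\label{eq:conesep}
\langle\phi_i,z_i\rangle>1+\kappa\,\langle\phi_i,z_j\rangle_+\qquad(j\ne i).
\end{equation}
By summing a geometric series, it suffices to show that for each $r\ge2$, at most $C_{d,\kappa}r^{(d-2)/2}$ of the points satisfy $r/2<\|z_i\|\le r$. For such a point, some signed coordinate vector $e$ has $r/(2\sqrt d)\le\langle e,z_i\rangle\le r$. So this shell is covered by $C_{d,\kappa}$ slabs $\{s\le\langle e,\cdot\rangle\le\kappa s\}$ with $s>0$. Consider the points of the shell in one slab, and assume that there are at least two.

Put $\bar z_i=sz_i/\langle e,z_i\rangle$, a multiple of $z_i$ by a factor in $[1/\kappa,1]$. By \eqref{eq:conesep},
\[
\langle\phi_i,\bar z_i\rangle\ge\langle\phi_i,z_i\rangle/\kappa>1/\kappa+\langle\phi_i,\bar z_j\rangle .
\]
The $\bar z_i$ lie in the hyperplane $\{\langle e,\cdot\rangle=s\}$, which we identify with $\R^{d-1}$, with origin $se$. They have norm at most $r$ there. Projecting $\phi_i$ on $e^\perp$ and normalizing, we get unit vectors $\psi_i\in\R^{d-1}$ with $\langle\psi_i,\bar z_i-\bar z_j\rangle\ge1/\kappa$ for $j\ne i$. The points $a_i=\bar z_i+r\psi_i$ satisfy
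\[
\|a_i-a_j\|^2\ge4r\langle\bar z_i-\bar z_j,\psi_i-\psi_j\rangle\ge8r/\kappa .
\]
Let $K$ be the closed $r$-neighborhood of $\conv(\bar z_j)_j$ in $\R^{d-1}$. The point $a_i$ maximizes $\langle\psi_i,\cdot\rangle$ on $K$. The ray from $a_i$ in direction $\psi_i$ meets the sphere of radius $2r$ at a point $p_i$, whose nearest point in $K$ is $a_i$. Projection on $K$ is $1$-Lipschitz, so the $p_i$ are $\sqrt{8r/\kappa}$-separated. They lie on a sphere of dimension $d-2$ and radius $2r$, so there are at most $C_{d,\kappa}r^{(d-2)/2}$ of them.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:centered}]
Constants may depend on $d$ and $\lambda$. By embedding in $\R^3$, we may assume $d\ge3$. Let $r_n$ be $1/n$, $(\log n)/n$ or $n^{-4/d}$, according as $d=3$, $d=4$ or $d\ge5$. Put $\beta=\min\{2,\lambda^{1/8}\}$ and $a=1-1/\beta$. Since $\beta^4\le\sqrt\lambda$, by Lemmas~\ref{lem:reduce} and~\ref{lem:test} it suffices to prove
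\begin{equation}\label{eq:cgoal}
\E\sup_{f\in\A_0}\big(\nu_n'f-\nu_n^{\beta^4}f\big)\le Cr_n\qquad\text{for all }\nu\in\mathcal C(\B).
\end{equation}

\medskip\noindent\emph{High levels.}
For $l\ge1$, apply Lemma~\ref{lem:level} to $(\co,\A_0)$ with $\kappa=\beta$, $G=\B$ and $E=2^{-l}\B$. After rescaling, Lemma~\ref{lem:cone} with $\rho=2^l/a$ verifies its hypothesis. We obtain variables $\Delta_l$ with $\E\Delta_l\le C2^{l(d-2)/2}$ and
\begin{equation}\label{eq:high}
\nu_n'(f>t)\le\beta\,\nu_n^{\beta^2}(f>t)+\Delta_l/n\qquad(f\in\A_0,\ t\ge2^{-l}).
\end{equation}
If $d\le4$, take $L=\lceil\log_2n\rceil$ and integrate as in the proof of Theorem~\ref{thm:support}. The left side of \eqref{eq:cgoal} is then at most
\[
\frac1n+\frac Cn\sum_{l=1}^L2^{l(d-4)/2}\le Cr_n .
\]

\medskip\noindent\emph{Low levels.}
Let $d\ge5$, and choose $L$ with $n^{2/d}\le2^L<2n^{2/d}$. We now use that $\nu$ is centered. We may assume $\nu\ne\delta_0$. The compact convex set
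\[
Z=\Big\{\int w(y)\,y\,d\nu(y):\ 0\le w\le1\Big\}
\]
has support function $\phi\mapsto\int\langle\phi,y\rangle_+\,d\nu=\frac12\int|\langle\phi,y\rangle|\,d\nu$. So $Z$ is a symmetric convex body in the span of the support of $\nu$. For $f\in\A_0$, Jensen's inequality and \eqref{eq:super} give $f\le\nu f$ on $Z$, and hence $f\le a\,\nu f$ on $aZ$.

By John's theorem, there is an origin-centered ellipsoid $E_0$ in this span with $E_0\subseteq Z\subseteq\sqrt d\,E_0$. In coordinates where $E_0$ is the unit ball, each coordinate of $Y\sim\nu$ has expected absolute value at most $2\sqrt d$. Markov's inequality then gives $\nu((2^LE_0)^c)\le2d^{3/2}2^{-L}$.

Apply Lemma~\ref{lem:level} with $\kappa=\beta$, $E=aE_0$ and $G=2^LE_0$. Its hypothesis follows from Lemma~\ref{lem:cone}, used in these coordinates with $\rho=2^L/a^2$. We obtain $\Delta_*$ with
\[
\E\Delta_*\le C\big(2^{L(d-2)/2}+n2^{-L}\big)\le Cn^{1-2/d}
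\]
and
\begin{equation}\label{eq:low}
\nu_n'(f>t)\le\beta\,\nu_n^{\beta^2}(f>t)+\Delta_*/n\qquad(f\in\A_0,\ t\ge a\,\nu f).
\end{equation}

\medskip\noindent\emph{Integration.}
Use \eqref{eq:high} on $[2^{-l},2^{1-l}]$ for $1\le l\le L$. Use \eqref{eq:low} for $a\,\nu f\le t<2^{-L}$. The remaining levels in $[0,1]$ have total length at most $a\,\nu f$, and there we bound $\nu_n'(f>t)$ by $1$. Thus, for all $f\in\A_0$,
\begin{equation}\label{eq:absorb}
\nu_n'f\le\beta\,\nu_n^{\beta^2}f+a\,\nu f+\Xi,
\qquad
\Xi=\frac1n\Big(2^{-L}\Delta_*+\sum_{l=1}^L2^{-l}\Delta_l\Big).
\end{equation}
Here $\E\,\Xi\le C(n^{-4/d}+2^{L(d-4)/2}/n)\le Cn^{-4/d}$. Integrating \eqref{eq:absorb} over $Y'$ and using $1-a=1/\beta$ gives
\[
\nu f\le\beta^2\nu_n^{\beta^2}f+\beta\,\E[\Xi\mid Y].
\]
Substitute this back into \eqref{eq:absorb}. Since $\beta+a\beta^2=\beta^2$ and $a\beta\le1$,
\[
\nu_n'f\le\beta^2\nu_n^{\beta^2}f+\Xi+\E[\Xi\mid Y]\le\nu_n^{\beta^4}f+\Xi+\E[\Xi\mid Y].
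\]
This proves \eqref{eq:cgoal}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:centered}]
The bound $c/n$ follows from Proposition~\ref{prop:lower} with $M=1$, because symmetric measures on $\B$ are centered.

Let $d\ge5$ and $h=c_dn^{-2/d}$, where $c_d\le1/2$ is chosen below. Take a maximal $\sqrt{2h}$-separated set $u_1,\dots,u_M$ in the unit sphere of $\R^{d-1}$. Then $\langle u_i,u_j\rangle\le1-h$ for $i\ne j$, and $M$ is comparable to $h^{-(d-2)/2}$, with constants depending only on $d$. Put $m=h/(16\lambda M)$ and
\[
z_i=\tfrac12(u_i,1),\qquad w=\tfrac12(0,1),\qquad x_i=\tfrac12(z_i+w),\qquad v=-\frac{m}{1-Mm}\sum_{i=1}^Mx_i .
\]
All these points lie in $\B$, and $\|v\|\le2Mm=h/(8\lambda)$. In Lemma~\ref{lem:mixture}, take
\[
\nu_*=\delta_v,\qquad\sigma_i=\delta_{x_i},\qquad\tau_i=\tfrac12(\delta_{z_i}+\delta_w),\qquad D=\lceil\log(4M)\rceil .
\]
Then $\sigma_i\preceq\tau_i$, and every $\nu_q$ is centered. We have $nm\le C_d\,nh^{d/2}\le e^{-2}$ if $c_d$ is small enough, so \eqref{eq:bin} holds.

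The vectors $\phi_i=\frac12(u_i,h-1)$ have norm at most $1$, and
\[
\langle\phi_i,z_i\rangle=\frac h4,\qquad
\langle\phi_i,z_j\rangle\le0\ \ (j\ne i),\qquad
\langle\phi_i,w\rangle=\frac{h-1}4\le-\frac h4,\qquad
\langle\phi_i,\lambda v\rangle\le\frac h8 .
\]
In particular, $\langle\phi_i,x_j\rangle\le0$ for all $i,j$. Suppose that at least $M/3$ coordinates of $q$ vanish, and let
\[
f(x)=\max_{i:\,q_i=0}\big(\langle\phi_i,x\rangle-h/8\big)_+ .
\]
This function belongs to $\A_0$ and vanishes on the support of $\nu_q^\lambda$. When $q_i=0$, it is at least $h/8$ at the point $z_i$, which has mass $mb/2$ under $\mu$. Hence
\[
\VDC_\lambda(\nu_q\|\mu)\ge\frac M3\cdot\frac{mb}2\cdot\frac h8=\frac{b\,h^2}{768\,\lambda}.
\]
Since $D\le C_d\log n$, Lemma~\ref{lem:mixture} gives $\eps_n\ge c\,n^{-4/d}/\log^2n$.
\end{proof}

\section{Proofs of Section~\ref{sec:learning}}

\begin{proof}[Proof of Corollary~\ref{cor:learning}]
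Let $\theta^*$ minimize $L$ subject to $\mu\preceq\nu_\theta$. Since $\lambda'/\kappa-1\ge\eta/3$, Theorem~\ref{thm:upper} and Markov's inequality show that $\theta^*$ satisfies the empirical constraint with probability at least $19/20$, if $C_0$ is large enough. On this event the problem is feasible and $L(\hat\theta)\le L(\theta^*)$.

Apply Proposition~\ref{prop:sound} to each pair $(\mu,\nu_\theta)$ with $s=\log(40|\Theta|)$. Here $\gamma\ge\eta/3$ and $\lambda'\le2\kappa$. By a union bound, with probability at least $19/20$,
\[
\VDC_\lambda(\nu_\theta\|\mu)\le2\widehat V_{\lambda'}(\theta)+\frac{C\kappa\log(40|\Theta|)}{\eta n}\qquad\text{for all }\theta\in\Theta .
\]
Taking $\theta=\hat\theta$ proves the second claim.
\end{proof}

\end{document}
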